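# A Constant Cost Advantage Makes It Optimal to Deter an Income-Maximizing Follower on Networks with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Beresnev's competitive facility location problem in which the follower maximizes its income and each of its facilities must cover its fixed cost. We ask when it is optimal for the leader to leave no room for the follower at all, so that the two-level problem becomes a single-level one. We prove that, on planar networks and on all networks with a fixed excluded minor, it suffices that the follower's cost exceed the leader's by a sufficiently large constant factor at every site. No constant suffices on arbitrary networks. On trees, equal costs suffice. If the leader's costs are $\lambda$ times the follower's, for a fixed rational $\lambda>0$, then the decision problem on trees is NP-complete for $\lambda\le1$ and $\Sigma_2^p$-complete for $\lambda>1$, while on arbitrary networks it is $\Sigma_2^p$-complete for every $\lambda$.

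Key words: *two-level programming, entry deterrence, upper bound, excluded minor, polynomial hierarchy*

## INTRODUCTION

In a competitive facility location problem, a leader opens some facilities, a follower responds, and every client goes to the open facility that he likes best. Beresnev [2] studied two versions with firm-dependent fixed costs. In the first, the follower maximizes profit. In the second, it maximizes income, provided that none of its facilities makes a loss. He solved both on paths in time $O(m^5)$, where $m$ is the number of vertices, and constructed a single-level upper bound for the first version, which the second inherits. The approach was continued in [3]. Complexity was studied in [14] and, for prescribed numbers of facilities, in [16].

The second version raises a question of its own. Whatever the follower builds costs the leader at least its fixed cost in lost income. If the leader builds more cheaply, should it ever let the follower in? If not, it only needs the cheapest set of facilities against which no single entrant breaks even, and the inner problem disappears. The usual preemption argument (cf. [9]) is to open the follower's facilities oneself. But the follower can then enter elsewhere, and repeating the argument may make the leader pay many times for the same clients.

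Sets that admit no entrant were studied by Dobson and Karmarkar [8]. For a common break-even threshold, related existence theorems are known on a line [10] and on trees [15]. For arbitrary preferences, the approximately stable committees of [12] give such a set whose cost, at the follower's prices, is at most a constant times the income of the *whole market*. To prove optimality, we must compare this cost with the income that the follower can *actually capture*, which may be arbitrarily smaller. Our main result makes this comparison, within a constant factor, on networks with an excluded minor. To our knowledge, neither this result nor the change of complexity on trees has appeared before.

Section 1 defines the deterrence ratio and derives a single-level bound from it. Section 2 shows that the ratio is at most 1 on trees. Section 3 bounds it on networks with an excluded minor, by combining a fixed point argument with the geometric techniques of [6, 7, 18]. Section 4 shows that excluding a minor is necessary. Section 5 treats complexity. Section 6 gives an example showing that no such results hold for a profit-maximizing follower.

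## 1. FORMULATION OF THE PROBLEM AND A SINGLE-LEVEL BOUND

We use the following notation:

- $I=\{1,\dots,m\}$ is the set of sites, and $J$ is the finite set of clients;
- $b_j\ge0$ is the income from client $j$, and $B=\sum_j b_j$;
- $f_i>0$ and $g_i>0$ are the fixed costs of the leader and the follower at site $i$;
- $\prec_j$ is the linear order of client $j$ on $I$, with better sites first.

The collection of orders is the *profile*. An *initial segment on* $K\subseteq I$ is the empty set or a set $\{i\in K\mid i\preccurlyeq_j k\}$. We write $g(S)=\sum_{i\in S}g_i$, and similarly for other vectors.

A *network* is a connected graph with positive edge lengths. As in [2], both $I$ and $J$ are then its vertex set, and $j$ orders the sites $i$ by the distance $d(j,i)$, with ties resolved in favor of the smaller index.

The income of site $k$ in the presence of a set $S$ of facilities is
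$$r_k(S)=\sum\{b_j\mid k\prec_j i\text{ for all }i\in S\setminus\{k\}\}.$$
It does not increase as $S$ grows. The leader opens a nonempty set $X$. A set $Z\subseteq I\setminus X$ is *viable* against $X$ if $r_k(X\cup Z)\ge g_k$ for all $k\in Z$. The leader's *loss* and optimal profit are
$$\Phi(X)=f(X)+\max_{Z\text{ viable}}\ \sum_{k\in Z}r_k(X\cup Z),\qquad L^*=B-\min_{X\ne\varnothing}\Phi(X).\tag{1}$$
This is the problem (19)–(21), (28)–(34) of [2].

Call a nonempty $X$ *deterring* if $r_k(X)<g_k$ for all $k\notin X$. For example, $I$ is deterring. Given a cost vector $\varphi$, let $D(\varphi)$ be the least cost of a deterring set. In Boolean variables, with $y_i=0$ meaning $i\in X$,
$$D(\varphi)=\min\Big\{\sum_i\varphi_i(1-y_i)\ \Big|\ \prod_i y_i=0,\quad \sum_j b_j\prod_{i\preccurlyeq_j k}y_i<g_k\ \ (k\in I)\Big\}.\tag{2}$$

We say that a profile has *deterrence ratio at most* $\rho$ if, for all $b$, $g$, and nonempty $X$, there are a set $Y\subseteq I\setminus X$ and a set $Z$ viable against $X$ such that
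$$X\cup Y\text{ is deterring},\qquad g(Y)\le\rho\,g(Z).\tag{3}$$

**Lemma 1.** *Let the deterrence ratio be at most $\rho$, and put $\varphi_i=\min\{f_i,g_i/\rho\}$. Then*
$$B-D(f)\le L^*\le B-D(\varphi).$$
*In particular, if $g_i\ge\rho f_i$ for all $i$, then every deterring set of cost $D(f)$ is optimal in* (1).

*Proof.* A deterring set $X$ has loss $f(X)$, which gives the lower bound. For an arbitrary $X$, the sets in (3) give
$$\Phi(X)\ge f(X)+g(Z)\ge f(X)+g(Y)/\rho\ge\varphi(X\cup Y)\ge D(\varphi).\qquad\square$$

## 2. DETERRENCE ON TREES

We eliminate the sites starting with the deepest, as is done for covering problems on trees [13].

**Lemma 2.** *In a tree, every nonempty $K\subseteq I$ has an element $k$ such that every initial segment on $K$ containing $k$ is an initial segment of $\prec_k$ on $K$.*

*Proof.* For small $\varepsilon>0$, the order $\prec_j$ is given by $\delta(j,i)=d(j,i)+\varepsilon i$. Fix a root $o$, and let $k$ maximize $\delta(o,\cdot)$ on $K$. Suppose that $P=\{i\in K\mid\delta(j,i)\le t\}$ contains $k$. Let $w$ be the lowest common ancestor of $j$ and $k$, and put $t'=t-d(j,w)$. Then $t'\ge\delta(w,k)$. We claim that, for $i\in K$,
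$$\delta(j,i)\le t\iff\delta(k,i)\le d(k,w)+t'.$$
If $i$ is in the subtree of $w$, then $\delta(w,i)\le\delta(w,k)\le t'$, and both inequalities hold. Otherwise the paths from $j$ and $k$ to $i$ pass through $w$, and both inequalities say that $\delta(w,i)\le t'$. $\square$

**Lemma 3.** *In a tree, let $K\subseteq I$, and let $A_j$ be an initial segment of $\prec_j$ on $K$ for each $j$. For $i\in K$ and $Z\subseteq K$, put*
$$s_i(Z)=\sum\{b_j\mid i\in A_j,\ i\prec_j z\text{ for all }z\in Z\setminus\{i\}\}.$$
*Then some $Z$ satisfies $Z=\{i\in K\mid s_i(Z)\ge g_i\}$.*

*Proof.* We use induction on $|K|$, the empty case being trivial. Take $k$ from Lemma 2. If $s_k(\varnothing)<g_k$, delete $k$ from $K$ and all $A_j$, and apply the induction hypothesis.

Otherwise, put $P_j=\{i\in K\mid i\preccurlyeq_j k\}$. By Lemma 2, these sets form a chain. Let $P$ be its smallest member such that the clients with $k\in A_j$ and $P_j\subseteq P$ have total income at least $g_k$. Then, for every $Z$,
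$$s_k(Z)\ge g_k\iff Z\cap P\subseteq\{k\}.\tag{4}$$
Indeed, if the right side holds, then all these clients contribute to $s_k(Z)$. If it fails, then every contributing client has $P_j\subsetneq P$.

The initial segments of $\prec_j$ that contain $k$ have all sizes from $|P_j|$ to $|K|$, and they are initial segments of $\prec_k$. Hence $P_j\cup P$ is an initial segment of $\prec_j$. Apply the induction hypothesis to $K\setminus\{k\}$ and the segments
$$A_j'=\big(A_j\cap(P_j\cup P)\big)\setminus\{k\}.$$
Denote the corresponding incomes by $s'$ and the resulting set by $Z'$. Put $Z=Z'$ if $Z'$ meets $P$, and $Z=Z'\cup\{k\}$ otherwise. By (4), the required condition holds for $k$.

Let $i\ne k$. The set $Z$ meets every $P_j\cup P$, so a client $j$ contributing to $s_i(Z)$ has $i\in A_j'$. Thus $s_i(Z)\le s_i'(Z')$, which settles the case $i\notin Z'$.

Now let $i\in Z'$, and let $j$ contribute to $s_i'(Z')$. If $k\in Z$, then $i\notin P$, whence $i\in P_j$ and $i\prec_j k$. Thus $j$ contributes to $s_i(Z)$ whether or not $k\in Z$, and $s_i(Z)\ge g_i$. $\square$

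Apply Lemma 3 with $K=I\setminus X$, where $A_j$ consists of the sites that $j$ prefers to all of $X$. The resulting $Z$ is viable, and $X\cup Z$ is deterring. So (3) holds with $Y=Z$ and $\rho=1$.

If all $f_i$ are equal, then (2) can be solved greedily. Call a connected vertex set $Q$ *exposed* if $Q=I$ or $r_k(I\setminus Q)\ge g_k$ for some $k\in Q$. Connected supersets of exposed sets are exposed. If $Q$ is the component of $I\setminus X$ containing $k$, then $r_k(X)=r_k(I\setminus Q)$, since every path leaving $Q$ passes through $X$. Hence $X$ is deterring exactly when it meets all exposed sets.

Process the vertices with children before parents. Let $Q_v$ be the component containing $v$ of the subtree of $v$ with the previously selected vertices removed. Select $v$ if $Q_v$ is exposed. An exposed set with top vertex $v$ either has already been met or lies in $Q_v$, so the result is deterring. The sets $Q_v$ of the selected vertices are disjoint, so the result has minimum size. Each test takes $O(m^2)$ operations. We have obtained

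**Theorem 1.** *Every tree has deterrence ratio at most $1$. Hence, on a tree with $f_i\le g_i$ for all $i$, we have $L^*=B-D(f)$. If, in addition, all $f_i$ are equal, then* (1) *is solvable in $O(m^3)$ operations.*

## 3. DETERRENCE ON NETWORKS WITH AN EXCLUDED MINOR

We now construct $Y$ and $Z$ separately, by rounding one fractional solution in two ways.

For $S\subseteq I$, the *Delaunay graph* $\Gamma(S)$ joins two sites of $S$ if they are the two best sites of $S$ for some client. For an integer $c\ge1$, call a profile *$c$-sparse* if every $\Gamma(S)$ has at most $c|S|$ edges. The next lemma is the familiar contraction of Voronoi cells (see, e.g., [19]).

**Lemma 4.** *For a network $G$, every $\Gamma(S)$ is a minor of $G$.*

*Proof.* Let $u$ lie on a shortest path from $j$ to $k$. Then $k\prec_j i$ implies $k\prec_u i$, since $d(u,i)-d(u,k)\ge d(j,i)-d(j,k)$. Hence the vertices whose best site in $S$ is $k$ form a connected cell containing $k$. If $i$ and $k$ are the first and second sites of $j$ in $S$, then a shortest path from $j$ to $k$ stays in the cells of $i$ and $k$ and meets both. Thus contracting the cells gives a graph containing $\Gamma(S)$. $\square$

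Given $U\subseteq I$ and $p\colon U\to(0,1]$, let $G_p$ be the graph on $U$ that joins two sites if they lie in a common initial segment $P$ on $U$ with $p(P)\le1$. Write $g\cdot p=\sum_i g_ip_i$. The following lemma adapts the argument of Chan and Har-Peled [6] for pseudodisks. It uses Clarkson–Shor sampling [7] and the fractional local ratio method [1].

**Lemma 5.** *For a $c$-sparse profile:*

(a) *every nonempty $S\subseteq U$ has a vertex whose $G_p$-neighbors in $S$ have total $p$-weight at most $8c$;*

(b) *$G_p$ has an independent set $Z$ with $g(Z)\ge g\cdot p/(8c+1)$.*

*Proof.* (a) Put each $i\in S$ into a sample independently with probability $p_i/2$. Consider an edge $ik$ of $G_p$ within $S$ and a segment $P$ that defines it. With probability at least $p_ip_k/8$, the sample meets $P$ exactly in $\{i,k\}$, and then $ik$ is an edge of the Delaunay graph of the sample. Summing over the edges within $S$ gives $\sum p_ip_k/8\le c\,p(S)/2$. So the $p$-weighted average of the neighborhood weights is at most $8c$.

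(b) We show that, for every real vector $w$, the set $S=\{i\in U\mid w_i>0\}$ contains an independent set $Z$ with $(8c+1)w(Z)\ge w\cdot p$. We use induction on $|S|$; the case $S=\varnothing$ is clear.

Take $u\in S$ from (a), and let $N$ consist of $u$ and its neighbors in $S$. Subtract $w_u$ from $w$ on $N$ to obtain $w'$, and let $Z'$ be the set given by induction. Form $Z$ by adding $u$ to $Z'$ if $Z'$ misses $N$. Since $Z$ meets $N$ and $w'_u=0$,
$$(8c+1)w(Z)\ge(8c+1)\big(w'(Z')+w_u\big)\ge w'\cdot p+w_u\,p(N)=w\cdot p.\qquad\square$$

The second rounding is the quasi-uniform sampling of Varadarajan [18] and Chan et al. [5]. We give a proof to exhibit the dependence on $c$.

**Lemma 6.** *For a $c$-sparse profile, some $Y\subseteq U$ with $g(Y)=O(c\log 2c)\,g\cdot p$ meets every initial segment $P$ on $U$ with $p(P)\ge1$.*

*Proof.* Let $\ell_0\ge2$ be the least integer with $\ell_0\ge32c\ln\ell_0$. Then $9c\le\ell_0=O(c\log2c)$. Put
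$$\ell_t=2^t\ell_0,\qquad\pi_t=\tfrac12(1+2^{-t/4}),\qquad\gamma_0=1,\qquad\gamma_t=\pi_t\gamma_{t-1}+4^{-t}.$$
Then $2^t\gamma_t\le C_0$, where $C_0=2\prod_{s\ge1}(1+2^{-s/4})<\infty$.

We claim that, in every $c$-sparse profile on a set $V$, the initial segments of size $\ell_t$ can all be met at cost at most $\gamma_tg(V)$. For $t=0$, take $V$ itself.

Let $t\ge1$. Applying Lemma 5(a) repeatedly with the constant weight $1/\ell_t$, number $V$ so that each site has at most $8c\ell_t$ later neighbors. Assign each initial segment of size $\ell_t$, regarded as a set, to its element with the least number. Its other elements are later neighbors of that element.

If the initial segments shatter a set $S$, then $\Gamma(S)$ is complete, so $|S|\le2c+1$. By the Sauer–Shelah lemma, the number of segments assigned to one site is therefore at most $(8c\ell_t+1)^{2c+1}\le\ell_t^{6c}$.

Form $V'$ by retaining each site independently with probability $\pi_t$. Let $F$ consist of the sites that have an assigned segment with fewer than $\ell_{t-1}$ retained elements. By Hoeffding's inequality, a site lies in $F$ with probability at most $\ell_t^{6c}\exp(-2^{t/2}\ell_0/2)$. This is at most $4^{-t}$, because
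$$\ln(4^t\ell_t^{6c})\le8c(t+1)\ln\ell_0\le(t+1)\ell_0/4\le2^{t/2}\ell_0/2.$$
The union of $F$ with the set given by induction for $V'$ meets all segments of size $\ell_t$, and its expected cost is at most $\gamma_tg(V)$. This proves the claim.

Now choose $t$ with $\ell_tp_i\ge1$ for all $i\in U$. Replace each $i$ by $\lceil\ell_tp_i\rceil$ copies of cost $g_i$, which all clients rank consecutively and in the same order. The profile remains $c$-sparse: a set $S$ of copies of $s$ distinct sites has at most $cs+(|S|-s)$ Delaunay edges. A segment with $p(P)\ge1$ has at least $\ell_t$ copies. So the claim gives a suitable $Y$ of cost at most $2\gamma_t\ell_t\,g\cdot p\le2C_0\ell_0\,g\cdot p$. $\square$

It remains to find one vector $p$ for which the first rounding is viable and the second is deterring.

**Lemma 7.** *For every profile and all $b$, $g$, and nonempty $X$, there are $U\subseteq I\setminus X$ and $p\colon U\to(0,1]$ such that:*

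(a) *every independent set of $G_p$ is viable against $X$;*

(b) *if $Y\subseteq U$ meets every initial segment on $U$ of $p$-weight at least $1$, then $X\cup Y$ is deterring.*

*Proof.* Let $K=\{k\notin X\mid r_k(X)\ge g_k\}$. If $K=\varnothing$, take $U=\varnothing$. Otherwise, call $T\subseteq J$ a *base* of $k\in K$ if $b(T)\ge g_k$ and all clients in $T$ prefer $k$ to all of $X$. Each $k\in K$ has a base, and bases are nonempty. Put $P_{jk}=\{i\in K\mid i\preccurlyeq_j k\}$. For $p\in[0,1]^K$, define
$$\theta_k(p)=\min_{T\text{ a base of }k}\ \max_{j\in T}\ p(P_{jk}\setminus\{k\}).$$
These functions are continuous and nonnegative. By Brouwer's theorem, some $p$ satisfies
$$p_k=\max\{0,\,1-\theta_k(p)\},\qquad k\in K.$$
Let $U$ be the support of $p$.

(a) Let $Z$ be independent and $k\in Z$. Since $p_k+\theta_k(p)=1$, some base $T$ of $k$ has $p(P_{jk})\le1$ for all $j\in T$. Each of these sets $P_{jk}\cap U$ is a clique of $G_p$, so it contains no other site of $Z$. Hence all clients in $T$ choose $k$ from $X\cup Z$.

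(b) Suppose that $k\notin X\cup Y$ and $r_k(X\cup Y)\ge g_k$. Then $k\in K$, and the clients preferring $k$ to all of $X\cup Y$ form a base. Since $p_k+\theta_k(p)\ge1$, one of them has $p(P_{jk})\ge1$. Then $Y$ meets $P_{jk}$, so this client prefers a site of $Y$ to $k$, a contradiction. $\square$

For this $p$, Lemmas 5 and 6 give (3) with $\rho=O(c^2\log2c)$. By Lemma 4, planar networks are 3-sparse. Graphs without a $K_h$ minor have average degree $O(h\sqrt{\log h})$ by the Kostochka–Thomason theorem [17], so such networks are $O(h\sqrt{\log h})$-sparse. Together with Lemma 1, this yields our main result.

**Theorem 2.** *Every $c$-sparse profile has deterrence ratio $O(c^2\log2c)$. In particular, for $h\ge3$ there is $\rho_h=O(h^2\log^2h)$ such that, on every network without a $K_h$ minor, the inequalities $g_i\ge\rho_hf_i$, $i\in I$, imply that $L^*=B-D(f)$ and that every cheapest deterring set is optimal in* (1).

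The constant does not depend on the number of vertices, the lengths, the incomes, or the spread of the costs. The planar case also covers points in the Euclidean plane: draw all client–site segments and make their crossings vertices to see that the profile is 3-sparse.

## 4. ARBITRARY NETWORKS

Every instance can be realized on a network. Join each site to each client by an edge whose length lies in $(2,3)$ and increases with the client's ranking of the site. Give the site vertices zero income, and give the client vertices prohibitively large fixed costs. It therefore suffices to describe profiles.

Let $\kappa$ be a positive multiple of 3. We define a *block*, modeled on the Colonel Blotto game. Its sites are the pairs $(s,v)$, where $s\in\{1,\dots,\kappa\}$ is the *type* and $v\in\mathbb Z_{\ge0}^\kappa$ has coordinate sum $\kappa$. For each pair $\{s,t\}$ of distinct types, form a list of all sites of these two types. Sort it by decreasing bid, where $(s,v)$ bids $v_t$ and $(t,v)$ bids $v_s$, with ties resolved arbitrarily. Each site occurs in $\kappa-1$ lists.

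**Lemma 8.** *Any two sites of a block occur in a common list. For every set $Y$ of at most $\kappa/3$ sites, some site outside $Y$ precedes all members of $Y$ in every list in which it occurs.*

*Proof.* The first assertion is clear. At least $2\kappa/3$ types are absent from $Y$, and the coordinates of the vectors in $Y$ sum to at most $\kappa^2/3$. So some absent type $s$ has $\sum_{(t,v)\in Y}v_s\le\kappa/2$. Since $\kappa/2+\kappa/3\le\kappa$, there is a site $(s,u)$ with $u_t\ge v_s+1$ for all $(t,v)\in Y$. $\square$

Add a site $x_0$ and a client of income $\kappa-1$ who ranks it first. For each list, take a client of income 1 whose order begins with this list followed by $x_0$. Put $g_i=\kappa-1$ and $f_i=3g_i/\kappa$ for all sites.

When $x_0$ is open, a block site breaks even only if it keeps all its $\kappa-1$ clients. Lemma 8 thus gives $\Phi(\{x_0\})=f_{x_0}+\kappa-1$. It also shows that a deterring set, which must contain $x_0$, contains more than $\kappa/3$ block sites, and so has a greater loss. The corresponding network has $2^{O(\kappa)}$ vertices.

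For a matching upper bound, we extend the comparison of domination and independence in digraphs (see [11]). Fix $X$, let $K$ be as in Lemma 7, and let $\alpha$ be the maximum of $g(Z)$ over viable sets. Then $g_k\le\alpha$ for $k\in K$.

Given $p\in[0,1]^K$, let $W$ contain each $k$ independently with probability $p_k$. Let $u_k(p)$ be the probability that $r_k(X\cup W)\ge g_k$. This event is independent of whether $k\in W$. Take a fixed point of the map that projects $(p_k+u_k(p)-1/2)_k$ onto the cube. Then $u_k\ge1/2$ if $p_k>0$, and $u_k\le1/2$ if $p_k<1$.

The set $\{k\in W\mid r_k(X\cup W)\ge g_k\}$ is always viable, so $g\cdot p\le2\alpha$. Take the union of $\lceil\log_2m\rceil$ independent copies of $W$, and add every other site of $K$ that can still break even. Each site is added with probability at most $1/m$. The resulting $Y$ makes $X\cup Y$ deterring and has expected cost at most $(2\lceil\log_2m\rceil+1)\alpha$. This proves

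**Theorem 3.** *Every profile has deterrence ratio at most $2\lceil\log_2m\rceil+1$. There are arbitrarily large networks with $g=\rho f$ and $\rho=\Omega(\log m)$ on which no optimal solution of* (1) *is deterring. Consequently, a constant cost advantage guarantees a deterring optimal solution on a minor-closed class of graphs if and only if the class omits some graph.*

## 5. COMPLEXITY OF THE LEADER'S PROBLEM

Fix a rational $\lambda>0$ and let $f=\lambda g$. The decision problem asks, for rational data in binary, whether $\Phi(X)<\Lambda$ for some $X$. By (1), it lies in $\Sigma_2^p$. If the deterrence ratio is at most $1/\lambda$, it lies in NP, since a deterring set is a certificate.

**Lemma 9.** *For $\lambda\le1$, the problem is NP-hard on stars.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_q$ of sum $A$ and target $\tau$. Join a center $o$ to a leaf $x_0$ by an edge of length 4, and to leaves $s_l$ by edges of length 5. Let $(b,g)$ be $(1,1)$ at $x_0$, $(a_l,2a_l)$ at $s_l$, and $(3\tau,\,2\tau+A+1)$ at $o$.

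A deterring set with $g(X)<2\tau+2$ contains $x_0$ and omits $o$. The set $\{x_0\}\cup\{s_l\mid l\in S\}$ is deterring exactly when $a(S)\ge\tau$, and its $g$-cost is $1+2a(S)$. By Theorem 1, a loss below $\lambda(2\tau+2)$ is possible exactly when some $S$ has $a(S)=\tau$. $\square$

**Lemma 10.** *The problem is $\Sigma_2^p$-hard on trees for $\lambda>1$, and on arbitrary networks for $\lambda\le1$.*

*Proof.* The following problem is $\Sigma_2^p$-complete [4]: given positive integers $a_1,\dots,a_q$, $w_1,\dots,w_N$, and $\tau$, is there $S$ such that $a(S)+w(T)\ne\tau$ for all $T$?

Append $w_{N+1}=\dots=w_{2N}=0$, and put
$$A=\sum a_l,\quad W=1+\tau+A+\sum w_i,\quad v_i=W+w_i,\quad V=\sum v_i,\quad C=NW+\tau.$$
The inequality $a(S)+v(T)\le C$ implies $|T|\le N$, and equality implies $|T|=N$. The question thus becomes whether some $S$ has $a(S)+v(T)\ne C$ for all $T\subseteq\{1,\dots,2N\}$.

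*The case $\lambda>1$.* Take the star of Lemma 9. For each $i\le2N$, attach a path $o,j_i,z_i,x_i$ with edge lengths $3,2,3$. Call $x_0,\dots,x_{2N}$ the *guards*, and let $F$ be $\lambda$ times their number. Put $E=(1+\lambda)(A+V)+\lambda C$ and $H=\lceil E/(\lambda-1)\rceil$, and set
$$\Theta=NH+(1+\lambda)(A+V),\qquad\Lambda=F+2NH+E.$$
The data are as follows, where "prohibitive" means $g>B$ and $f\ge\Lambda$.

| vertex | $b$ | $g$ |
|---|---|---|
| guard | $\Lambda$ | $1$ |
| $o$ | $\Theta-A-V$ | $\Theta-C$ |
| $s_l$ | $a_l$ | $(1+1/\lambda)a_l$ |
| $j_i$ | $v_i$ | prohibitive |
| $z_i$ | $H+\lambda v_i$ | $H+(1+\lambda)v_i$ |

Note that $g_o\ge H$, since $V>C$.

Suppose that $\Phi(X)<\Lambda$. Then $X$ contains no $j_i$, and it contains all guards, since the follower could open a missing one. Ignoring the prohibitive sites, the clients rank the following sites above their nearest guard:
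$$o:\ (o),\qquad s_l:\ (s_l,o),\qquad j_i:\ (z_i,o),\qquad z_i:\ (z_i).$$
The follower can open all $z_i\notin X$, and each earns $g_{z_i}\ge H$. Opening $o$ or any $z_i$ costs the leader at least $\lambda H$. If it did so, its loss would be at least $F+2NH+(\lambda-1)H\ge\Lambda$.

It remains to consider sets $X$ consisting of the guards and the sites $s_l$, $l\in S$. No further $s_l$ can break even. A response without $o$ causes a loss of at most
$$F+(1+\lambda)(A+V)+2NH=\Lambda-\lambda C.$$
In a response consisting of $o$ and the $z_i$, $i\in T$, site $o$ earns $\Theta-a(S)-v(T)$. This response is therefore viable exactly when $a(S)+v(T)\le C$, and it causes the loss
$$\Lambda-(N-|T|)H-\lambda\big(C-a(S)-v(T)\big).\tag{5}$$
Hence $\Phi(X)<\Lambda$ exactly when no $T$ has $a(S)+v(T)=C$.

*The case $\lambda\le1$.* We modify the profile and realize it as in Section 4. Put $\kappa=3\lceil2/\lambda\rceil$ and $H=\lceil E/\lambda\rceil+\kappa V$. Keep only the guard $x_0$, so that $F=\lambda$, and define $\Theta$ and $\Lambda$ by the same formulas.

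Replace $j_i$ and $z_i$ by a block, which has constant size. All its sites have $g=H+(1+\lambda)v_i$. Each list of the block gets two clients:

- one of income $v_i/(\kappa-1)$, whose order begins with the list followed by $o,x_0$;
- one of income $(H+\lambda v_i)/(\kappa-1)$, whose order begins with the list followed by $x_0$.

The orders of the clients $x_0$, $o$, and $s_l$ begin with $(x_0)$, $(o,x_0)$, and $(s_l,o,x_0)$. Set $b_o=\Theta-A-\kappa V/2>0$, so that the clients preferring $o$ to $x_0$ still have total income $\Theta$.

As before, $x_0\in X$ is forced. A block site then breaks even exactly when it keeps all its clients. If the leader opens at most $\kappa/3$ sites of a block, the follower can earn at least $H$ there by Lemma 8, and it can do so in all such blocks at once. If the leader opens more, it pays at least $2H$ there. So opening $o$ or any block site gives a loss of at least $F+2NH+\lambda H\ge\Lambda$.

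For the remaining sets $X$, the follower can open at most one site in each block. A site in block $i$ earns $H+(1+\lambda)v_i$ and takes exactly $v_i$ from $o$. Thus the preceding calculation, including (5), is unchanged. $\square$

Theorems 1 and 2 and Lemmas 9 and 10 give

**Theorem 4.** *Let $f=\lambda g$ for a fixed rational $\lambda>0$. The decision version of* (1) *is:*

(a) *on trees, NP-complete if $\lambda\le1$ and $\Sigma_2^p$-complete if $\lambda>1$;*

(b) *on networks without a $K_h$ minor, in NP if $\lambda\le1/\rho_h$;*

(c) *on arbitrary networks, $\Sigma_2^p$-complete.*

In the positive instances of Lemma 10, no optimal solution is deterring. So the condition $f\le g$ in Theorem 1 cannot be relaxed to $f\le\lambda g$ for any $\lambda>1$.

## 6. A NUMERICAL EXAMPLE AND CONCLUDING REMARKS

Consider the path $1,2,3,4$ with edge lengths $3,2,3$. For $\rho\ge1$ and $M>3\rho$, put
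$$b=(0,3,M,0),\qquad g=(1,M+2,M+2,1),\qquad f=g/\rho.$$
A deterring set must contain site 2 or site 3, since otherwise site 3 earns $M+3$. The set $\{3\}$ is deterring. By Theorem 1, the least loss against the income-maximizing follower is $(M+2)/\rho$.

A profit-maximizing follower answers $X=\{4\}$ by opening site 1 alone. This gives it profit 2, whereas a response containing site 2 or 3 gives at most 1. The leader then loses only $3+1/\rho<(M+2)/\rho$. Thus, in the first version of [2], no cost advantage guarantees a deterring optimal solution, even on four vertices.

For $\rho=1$, we have $L^*=1$, while the leader's optimal profit in the first version is at least $M-1$. Any upper bound inherited from the first version, including that of [2], is therefore off by an unbounded factor here. The bound of Lemma 1 is exact.

Our proof of Theorem 2 gives a large constant for planar networks, and we do not know the best one. The dependence on $c$ also remains open. The profile of Section 4 has at most $\kappa^2$ clients and is therefore $\kappa$-sparse, so the worst deterrence ratio of $c$-sparse profiles lies between $\Omega(c)$ and $O(c^2\log2c)$.
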